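# Adaptive Networks with Noisy Links: Optimal Design and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Animals in a group, like nodes in a sensor network, perceive each other's estimates through noise. This paper determines how well adapt-then-combine diffusion LMS, with independent white regressors, can track a slowly drifting parameter when its constant non-negative combination weights and its step-sizes are optimized jointly. On any graph, the least mean-square deviation (MSD) of one designated node is, to first order in the drift, that of a single sensor whose noise variance is a generalized effective resistance. For the network MSD, consider identical nodes whose measurement noise is $S$ times the fixed link noise. On large $D$-dimensional tori, the optimum has order $S^{1/8}$ for $D=2$ and $(\log S)^{3/4}$ for $D=3$, and it is bounded in $S$ for $D\ge4$. With a common step-size, the order is at least $S^{1/4}$ on every graph of bounded degree. A smaller order requires a vanishing fraction of the nodes to supply much of the data.**

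***Index Terms*—Adaptive networks, diffusion adaptation, noisy links, informed agents, effective resistance.**

## I. Introduction

Animal groups are often steered by a small minority [1]. In a honeybee swarm, for instance, a few scouts guide thousands of followers [2]. Diffusion adaptation [3], [4] models such groups as networks of agents that alternate between learning from data and averaging with neighbors.

Tu and Sayed [5] asked how the averaging should be done over noisy links. For two nodes, they characterized the optimal weights and found a conflict between small step-sizes and tolerance to link noise. Zhao, Tu, and Sayed [6] derived the MSD of general networks, including under random-walk drift, and selected weights by minimizing an upper bound. For perfect links, [7] showed that more informed agents need not give a lower MSD. These works leave open what the best design achieves in a large network with noisy links.

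In this paper, we answer that question for a designated node on any graph, and for the whole network on tori of dimension two or more. We optimize over all constant non-negative weights and node-dependent step-sizes, under the model of Section II and in the limit of slow drift. The first answer is exact (Theorem 1), and the second is sharp up to constant factors (Theorem 4). Three is the critical dimension. Above it, a large enough torus removes the dependence on measurement noise altogether. At it, a factor $(\log S)^{3/4}$ remains, and no graph of at most cubic growth does better (Theorem 3). These rates require a division of labor among identical nodes (Theorem 2).

Effective resistance is known to give the least variance of linear unbiased estimates from static relative measurements [8]. A related series-parallel rule for agents with independent histories appears in [9]. Dimension-dependent limits were found for spatially invariant feedback in [10] and for given directed lattices in [11]. Here the parameter moves and the gains may vary freely over space, which changes the scaling. We borrow flows and cutset arguments from electrical network theory [12], and the H-tree layout from circuit design [13].

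## II. System Model

Let $N$ nodes occupy an undirected graph, and let $\mathcal N_k$ consist of $k$ and its neighbors. The nodes track a real vector of size $M$:

$$\boldsymbol w^\circ_i=\boldsymbol w^\circ_{i-1}+\boldsymbol q_i,\qquad \boldsymbol d_k(i)=\boldsymbol u_{k,i}\boldsymbol w_i^\circ+\boldsymbol v_k(i). \tag{1}$$

They run the adapt-then-combine (ATC) algorithm

$$\begin{cases}\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}+\mu_k\boldsymbol u_{k,i}^T[\boldsymbol d_k(i)-\boldsymbol u_{k,i}\boldsymbol w_{k,i-1}]\\ \boldsymbol w_{k,i}=a_{k,k}\boldsymbol\psi_{k,i}+\sum_{l\in\mathcal N_k\setminus\{k\}}a_{k,l}\,[\boldsymbol\psi_{l,i}+\boldsymbol n_{(k,l),i}].\end{cases} \tag{2}$$

The ordered pair $e=(k,l)$ is the *link* over which $k$ listens to $l$.

The processes $\boldsymbol q$, $\boldsymbol u_k$, $\boldsymbol v_k$, and the collection of link noises are zero-mean and i.i.d. over time. They are independent of each other and of the initial errors, which have finite variance. The first three have covariances $\sigma_q^2I_M$, $\sigma_{u,k}^2I_M$, and $\sigma_{v,k}^2$, all positive. The regressors have finite fourth moments. The link noises satisfy

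$$E\,\boldsymbol n_{e,i}\boldsymbol n_{e',i}^T=\Gamma_{ee'}I_M,\qquad \Gamma_{ee}>0,\quad \Gamma_{ee'}\ge0 .$$

This covers *shared* noise, where all listeners of a node receive the same perturbation [5], and *independent* noise on each link [6].

Put $r_k=\sigma_{v,k}^2/\sigma_{u,k}^2$ and $\beta_k=\mu_k\sigma_{u,k}^2$. A *design* is a choice of constants with

$$a_{k,l}\ge0,\qquad \sum_{l\in\mathcal N_k}a_{k,l}=1,\qquad 0\le\beta_k\le1, \tag{3}$$

and $a_{k,l}=0$ for $l\notin\mathcal N_k$. With $\tilde{\boldsymbol w}_{k,i}=\boldsymbol w_i^\circ-\boldsymbol w_{k,i}$, its performance is measured by

$$\mathrm{MSD}_k=\liminf_{i\to\infty}E\|\tilde{\boldsymbol w}_{k,i}\|^2,\qquad \mathrm{MSD}=\frac1N\sum_k\mathrm{MSD}_k .$$

For the designs constructed below, these are true limits.

We call the network *homogeneous* if all nodes have the same $\sigma_u^2$ and $\sigma_v^2$, and the link noise is shared or independent with variance $\sigma_n^2$. In that case we write

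$$S=\frac{\sigma_v^2}{\sigma_u^2\sigma_n^2},\qquad m=\frac{\mathrm{MSD}}{M\sigma_q\sigma_n}, \tag{4}$$

and assume $S\ge2$. For $\sigma_u^2=1$, $S$ is the reciprocal of the ratio $t$ in [5].

## III. Mean-Square Performance

### A. Variance Relation

We express the error at node $k$ through a random walk that traces its estimate back to the data. Add a ground vertex $0$ and an arc $(l,0)$ from every node. Links and ground arcs are both called *arcs*. For functions on arcs, define

$$\langle f,f'\rangle=\sum_{\text{links }e,e'}\Gamma_{ee'}f(e)f'(e')+\sum_l r_lf(l,0)f'(l,0),\qquad \|f\|^2=\langle f,f\rangle .$$

This form is positive semidefinite and has non-negative coefficients.

The walk starts at $k$. In each round $j=0,1,\dots$, it moves from its position $l$ to $l'$ with probability $a_{l,l'}$, and is then absorbed through $(l',0)$ with probability $\beta_{l'}$. With $A=[a_{k,l}]$ and $B=A(I-\mathrm{diag}\{\beta_l\})$, it begins round $j$ at $l$ with probability $p_j(l)=[B^j]_{k,l}$. Let $T_j=\sum_lp_j(l)$, and let $F_j(e)$ be the probability of using arc $e$ in round $j$.

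The probability of absorption at $l$ is the total weight that the mean estimate of $k$ gives to the data of $l$.

**Lemma 1:** Every design satisfies

$$\frac{\mathrm{MSD}_k}{M}\ge\Phi_k\triangleq\sum_{j\ge0}\left(\sigma_q^2T_{j+1}^2+\|F_j\|^2\right). \tag{5}$$

*Proof:* The stacked errors obey

$$\tilde{\boldsymbol w}_i=\boldsymbol B_i(\tilde{\boldsymbol w}_{i-1}+\mathbf 1\otimes\boldsymbol q_i)-\boldsymbol z_i,\qquad \boldsymbol B_i=(A\otimes I_M)\,\mathrm{diag}\{I_M-\mu_l\boldsymbol u_{l,i}^T\boldsymbol u_{l,i}\},$$

where $\boldsymbol z_i$ collects the measurement and link noise. It has zero mean given the regressors, the drift, and the past. Its covariance is $Z\otimes I_M$, where $p_jZp_j^T=\|F_j\|^2$. Hence $P_i=E\tilde{\boldsymbol w}_i\tilde{\boldsymbol w}_i^T$ satisfies

$$P_i=E\left[\boldsymbol B_i(P_{i-1}+\sigma_q^2\mathbf 1\mathbf 1^T\otimes I_M)\boldsymbol B_i^T\right]+Z\otimes I_M. \tag{6}$$

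Replacing $\boldsymbol B_i$ by its mean $B\otimes I_M$ can only decrease the right side in the semidefinite order. Iterate, and take the trace of the $k$th diagonal block. ■

No small step-size approximation is involved in (5).

### B. Slow Drift

A *rate design* assigns a rate $\alpha_e\ge0$ to each arc, such that the continuous-time walk with these rates is eventually absorbed from every start. For small $\sigma_q$, it defines a design through $a_{k,l}=\sigma_q\alpha_{(k,l)}$ for $l\ne k$, and $\beta_k=\sigma_q\alpha_{(k,0)}$.

For this walk started at $k$, let $\zeta$ be the absorption time and $p_s(l)$ the probability of being at $l$ at time $s$. For an arc $e$ leaving $l$, put $F_s(e)=p_s(l)\alpha_e$. Then $\bar F(e)=\int_0^\infty F_s(e)\,ds$ is the expected number of uses of $e$.

**Lemma 2:** A fixed rate design has the following properties.

1) It is mean-square stable for small $\sigma_q$, and

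$$\lim_{\sigma_q\to0}\frac{\mathrm{MSD}_k}{M\sigma_q}=\Psi_k\triangleq E\min(\zeta,\zeta')+\int_0^\infty\|F_s\|^2ds, \tag{7}$$

where $\zeta'$ is an independent copy of $\zeta$.

2) Suppose the walk cannot use $e$ before visiting a set $W$, and each node of $W$ has total outgoing rate at most $\lambda$. Then

$$\int_0^\infty F_s(e)^2ds\le\frac\lambda2\,\bar F(e)^2. \tag{8}$$

*Proof:*

1) The generator $Q$ of the walk on the nodes has eigenvalues with negative real parts. So does the operator $\mathcal LX=(Q\otimes I_M)X+X(Q\otimes I_M)^T$. The map $X\mapsto E\boldsymbol B_iX\boldsymbol B_i^T$ equals $I+\sigma_q\mathcal L+O(\sigma_q^2)$, and is therefore stable for small $\sigma_q$.

The forcing term in (6) is $\sigma_q^2(\mathbf 1\mathbf 1^T+Z_0)\otimes I_M+O(\sigma_q^3)$, where $p_sZ_0p_s^T=\|F_s\|^2$. Thus

$$\frac{P_\infty}{\sigma_q}\to\int_0^\infty e^{Qs}(\mathbf 1\mathbf 1^T+Z_0)e^{Q^Ts}ds\otimes I_M .$$

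Since $\int_0^\infty\Pr(\zeta>s)^2ds=E\min(\zeta,\zeta')$, this gives (7).

2) Condition on the first node visited in $W$. The first holding time there is exponential with rate at most $\lambda$, and is independent of the trajectory before and after it. Hence $s\mapsto F_s(e)$ is a mixture of shifted exponential densities, with total mass $\bar F(e)$. Each density has $L^2$ norm at most $\sqrt{\lambda/2}$. Apply Minkowski's inequality. ■

We call the two terms in (7) the *lag* and the *noise*.

## IV. Optimal Combination Weights for One Node

A *unit flow* from $k$ is a non-negative function on arcs whose net outflow is one at $k$ and zero at all other nodes. Define

$$R_k=\min\{\|f\|^2: f\text{ is a unit flow from }k\}, \tag{9}$$

and let $f^\circ$ be a minimizer of this convex quadratic program.

Suppose the link noises are independent, with equal variances in the two directions of each edge. Replace each edge by a resistor $\Gamma_{ee}$, and ground each node $l$ through a resistor $r_l$. By Thomson's principle [12], $R_k$ is then the effective resistance from $k$ to ground, and $f^\circ$ is the unit current.

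**Theorem 1:** For every graph, node $k$, and design,

$$\mathrm{MSD}_k\ge M\left(\sqrt{\sigma_q^2R_k+\sigma_q^4/4}-\sigma_q^2/2\right). \tag{10}$$

For a fixed network, this is attained to first order:

$$\boxed{\lim_{\sigma_q\to0}\ \inf_{\text{designs}}\frac{\mathrm{MSD}_k}{M\sigma_q}=\sqrt{R_k}} \tag{11}$$

*Proof:* Write $R=R_k$, and give each arc $e$ the length $\langle1_e,f^\circ\rangle\ge0$. A path $\pi$ from $k$ to ground is a unit flow, so optimality gives $\langle1_\pi-f^\circ,f^\circ\rangle\ge0$. Every such path thus has length at least $R$.

Let $V_l$ be the smaller of $R$ and the directed distance from $l$ to ground. Then $V_k=R$, $V_0=0$, and $V_l-V_{l'}$ is at most the length of $(l,l')$. Put $y_j=\sum_lp_j(l)V_l/R$. We have $y_0=1$, $0\le y_j\le T_j$, and

$$R(y_j-y_{j+1})=\sum_{(l,l')}F_j(l,l')(V_l-V_{l'})\le\langle F_j,f^\circ\rangle\le\sqrt R\,\|F_j\|.$$

Let $P$ be the quantity in parentheses in (10). It solves $1/P=1/R+1/(P+\sigma_q^2)$. By the Cauchy–Schwarz inequality,

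$$Py_j^2\le P\left(\|F_j\|/\sqrt R+y_{j+1}\right)^2\le\|F_j\|^2+(P+\sigma_q^2)y_{j+1}^2 .$$

The $j$th term of (5) is therefore at least $P(y_j^2-y_{j+1}^2)$. If $\Phi_k<\infty$, then $y_j\to0$, and summing proves (10).

For (11), note that $f^\circ$ has no directed cycle, since subtracting one would lower its norm. Fix $\eta>0$. Give the arcs leaving $k$ the rates $f^\circ(e)/\sqrt R$, and those leaving other nodes the rates $f^\circ(e)/\eta$. Nodes that carry no flow receive ground rate one.

Induction along the acyclic order gives $\bar F=f^\circ$. The first holding time is exponential with mean $\sqrt R$. Every other node contributes at most $\eta$ to $E\zeta$, so the lag is at most $\sqrt R/2+2N\eta$. By (8) with $W=\{k\}$, and Cauchy–Schwarz for the cross terms, the noise is at most $\|f^\circ\|^2/(2\sqrt R)=\sqrt R/2$. Let $\sigma_q\to0$ and then $\eta\to0$. ■

The proof gives an explicit rule: each node weights its neighbors and its own data in proportion to the optimal flow. However, the other nodes must react quickly, which makes their own estimates noisy. The network MSD accounts for this cost.

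## V. Optimal Combination Weights for the Network

From now on the network is homogeneous, and units are chosen so that $\sigma_n=1$ and $r_k=S$. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on the stated degree, growth, or dimension parameters.

### A. Limits on Every Design

Assume that degrees are at most $\Delta$ and that $\delta\triangleq\sigma_q\le1$. Fix a design with $m<\infty$, and put $m_k=\Phi_k/\delta$. By Lemma 1, the average of the $m_k$ is at most $m$. Hence at least half of the nodes satisfy $m_k\le2m$, and we call them *regular*. Define

$$\nu_l=\frac{1-a_{l,l}}\delta,\qquad \kappa_l=\frac1\delta\sum_{l'}a_{l,l'}\beta_{l'},\qquad H=\left\lceil\frac{32m}\delta\right\rceil,\qquad g_k(l)=\delta\sum_{j<H}p_j(l).$$

During the first $H$ rounds of the walk from $k$, $\nu_lg_k(l)$ is the expected number of moves along links out of $l$. Likewise, $\kappa_lg_k(l)$ is the probability of absorption in a round that begins at $l$.

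**Lemma 3:** The following properties hold.

1) $m\ge c$.

2) $\nu_l+\sqrt S\,\kappa_l\lesssim m_l$ for every node $l$.

3) For every regular $k$,

$$\sum_lg_k(l)\le\delta H\lesssim m,\qquad \sum_l\kappa_lg_k(l)\ge\frac34,\qquad \sum_l(\nu_l^2+S\kappa_l^2)g_k(l)^2\lesssim m^2. \tag{12}$$

*Proof:*

1) A unit flow leaves $k$ through at most $\Delta+1$ arcs, so $R_k\ge1/(\Delta+1)$. Apply (10).

2) Dropping non-negative cross terms and using Cauchy–Schwarz over each neighborhood gives

$$\|F_j\|^2\ge\frac{\delta^2}{\Delta+1}\sum_lp_j(l)^2(\nu_l^2+S\kappa_l^2). \tag{13}$$

A walk at $l$ stays there for a round with probability $\omega\ge1-\delta(\nu_l+\kappa_l)$. Unless $\nu_l=\kappa_l=0$, when there is nothing to prove, $\sum_j\omega^{2j}\ge1/[2\delta(\nu_l+\kappa_l)]$. Therefore

$$m_l\ge\frac{\nu_l^2+S\kappa_l^2}{2(\Delta+1)(\nu_l+\kappa_l)}\ge\frac{\nu_l+\sqrt S\kappa_l}{4(\Delta+1)}.$$

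3) The first bound follows from property 1. Since $\delta HT_H^2\le m_k\le2m$, we have $T_H\le1/4$, and the second sum equals $1-T_H$. Finally, $g_k(l)^2\le\delta^2H\sum_jp_j(l)^2$, so (13) bounds the third sum by $(\Delta+1)\delta Hm_k$. ■

**Theorem 2:** Consider a homogeneous network with degrees at most $\Delta$ and $\sigma_q\le\sigma_n$. For every design:

1) There is a set of at most $Cm^2S^{-1/2}N$ nodes whose data receive at least half of the weight in the mean estimates of at least $N/2$ nodes.

2) If all step-sizes are equal, then $m\ge cS^{1/4}$.

*Proof:* Let $\mathcal I=\{l:\kappa_l\ge1/(4\delta H)\}$. By Lemma 3 and Markov's inequality, $|\mathcal I|\lesssim m^2S^{-1/2}N$. For regular $k$, the nodes outside $\mathcal I$ contribute at most $1/4$ to $\sum_l\kappa_lg_k(l)$. The walk is thus absorbed in $\mathcal I$ or at a neighbor of $\mathcal I$ with probability at least $1/2$. This proves the first claim.

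With equal step-sizes, $\kappa_l$ does not depend on $l$. The nonempty set $\mathcal I$ then contains all $N$ nodes, which proves the second. ■

Beating $S^{1/4}$ therefore requires information to travel from a sparse set of nodes to the rest. The next result bounds the cost of that transport.

**Theorem 3:** Consider a homogeneous network with $\sigma_q\le\sigma_n$, in which every ball of radius $\rho\ge1$ has at most $C_0\rho^D$ nodes. Every design satisfies

$$m\ge cS^{(3-D)/8}\ \text{ if }1\le D<3,\qquad m\ge c(\log S)^{3/4}\ \text{ if }D=3. \tag{14}$$

*Proof:* Define $\rho_0$ by $\rho_0^D=c_1S^{3/2}/m^4$, where $c_1$ is a small constant. Since $m\ge c$, it suffices to show that

$$\rho_0^{3-D}\lesssim m^4\quad(D<3),\qquad \log\rho_0\lesssim m^{4/3}\quad(D=3), \tag{15}$$

and we may assume $\rho_0\ge2$.

Let $\mathcal B_k$ be the ball of radius $\rho_0$ about $k$. By Lemma 3, the average over $k$ of $\sum_{l\in\mathcal B_k}\kappa_l$ is at most $C\rho_0^Dm/\sqrt S$. Hence there is a set $\mathcal G$ of at least $N/4$ regular nodes for which this sum is at most four times that bound. For $k\in\mathcal G$, Hölder's inequality and (12) give

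$$\Big(\sum_{\mathcal B_k}\kappa_lg_k(l)\Big)^3\le\Big(\sum_l g_k(l)\Big)\Big(\sum_l\kappa_l^2g_k(l)^2\Big)\Big(\sum_{\mathcal B_k}\kappa_l\Big)\lesssim\frac{m^4\rho_0^D}{S^{3/2}}=c_1 .$$

Choose $c_1$ so that the left side is at most $1/8$. With probability at least $1/4$, the walk then leaves $\mathcal B_k$ within $H$ rounds. Consequently,

$$\sum_{l:\ \mathrm{dist}(k,l)=x}\nu_lg_k(l)\ge\frac14,\qquad x=0,1,\dots,\lfloor\rho_0\rfloor. \tag{16}$$

For $D<3$, sum (16) over $x$ and apply Hölder's inequality in the same way. This gives $\rho_0^3\lesssim m^3\sum_{\mathcal B_k}\nu_l$. Averaging over $\mathcal G$ yields $\rho_0^3\lesssim m^4\rho_0^D$, as required.

For $D=3$, consider the disjoint shells $\rho\le\mathrm{dist}(k,l)<2\rho$, where $\rho=1,2,4,\dots$ and $2\rho\le\rho_0$. In each shell use

$$\frac{\nu_lg_k(l)}\rho\le m^{1/3}g_k(l)+\frac{\nu_l^2g_k(l)^2}{m^{2/3}}+\frac{m^{2/3}}{4\rho^2}\,\mathbf 1\{\nu_l>m^{1/3}\rho\}. \tag{17}$$

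If the indicator is zero, the first term on the right suffices. Otherwise the last two terms suffice, by the arithmetic–geometric mean inequality.

Sum (17) over all shells and average over $\mathcal G$. By (16), the left side is at least $\lfloor\log_2\rho_0\rfloor/4$. By (12), the first two terms contribute $O(m^{4/3})$. Each $l$ lies in the $\rho$-shell of $O(\rho^3)$ nodes, so the last term contributes at most

$$\frac{Cm^{2/3}}N\sum_l\ \sum_{\text{dyadic }\rho<\nu_lm^{-1/3}}\rho\ \lesssim\ \frac{m^{1/3}}N\sum_l\nu_l\ \lesssim\ m^{4/3}.$$

This proves (15). ■

### B. Relay Tubes

We now work on the nearest-neighbor torus $\mathbb Z_K^D$ with $D\ge2$.

A *tube* of scale $L\ge1$, width $b\le\sqrt L$, and speed $\alpha$ is a box of $\ell\asymp L$ layers, each a copy of $\{1,\dots,b\}^{D-1}$. Layer $y=1,\dots,\ell$ has rate $\alpha/\theta(y)$, where

$$\theta(y)=\big(\text{largest power of two that divides }y\text{ and is at most }L\big)^{3/4}. \tag{18}$$

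Each node puts its layer's rate on the forward link and on each link within the layer. All its other rates are zero. The forward links of the last layer are the *exits*.

A *ring* is defined in the same way, with $K\ge L\ge\sqrt S$ layers closed into a cycle. In addition, each of its nodes has a ground rate equal to $1/L$ times its layer's rate.

The width averages link noise over parallel paths, while the slow layers average it over time. Counting multiples of powers of two gives two facts:

- Any $x$ consecutive layers include one with $\theta\gtrsim\min(x,L)^{3/4}$.
- The sum of $\theta$ over at most $\lceil L\rceil$ consecutive layers is $O(L)$.

Let $G(l)$ be the expected number of uses of the forward link of $l$. We call the sum of $G(l)^2$ over a set of nodes its *energy*. In both noise models,

$$\|F\|^2\le2D\sum_{\text{links}}F(e)^2+S\sum_lF(l,0)^2 .$$

Since $S\le L^2$ in a ring, (8) gives the following rule:

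$$\text{the arcs leaving }l\text{ contribute }O\big(\lambda G(l)^2\big)\text{ to the noise}, \tag{19}$$

where $\lambda$ is the rate of any layer that the walk must visit no later than $l$. The rate of the starting node may also be used.

**Lemma 4:** A single passage through a tube or ring has the following properties.

1) Its expected duration is $O(L/\alpha)$.

2) From any starting node, the layer $x\ge0$ steps ahead has energy

$$\varepsilon_x\lesssim e^{-x/(2L)}\left[(1+x)^{-(D-1)/2}+b^{1-D}\right]. \tag{20}$$

3) If at least $cL$ forward steps are needed to leave a tube, each exit has probability $O(b^{1-D})$.

4) Suppose the walk enters on one side wall, within $b$ consecutive layers, and each entry node has probability $O(b^{1-D})$. Then the total energy is $O(Lb^{1-D})$.

*Proof:* The probability of making $x$ forward steps is $O(e^{-x/(2L)})$. Indeed, it equals $(1+1/L)^{-x}$ in a ring, while $x\lesssim L$ in a tube. Together with the bound on sums of $\theta$, this proves property 1.

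The other properties concern only the sequence of visited nodes, so we may set all layer rates to one. The transverse coordinates are then independent walks on $\{1,\dots,b\}$, each with uniform stationary law. The cosine expansion bounds their transition probabilities at time $s$ by

$$\min\Big\{1,\ \frac1b+\frac2b\sum_{i\ge1}e^{-4si^2/b^2}\Big\}\lesssim(1+s)^{-1/2}+\frac1b .$$

Forward step $x+1$ occurs at an independent time $U$ with law $\mathrm{Gamma}(x+1,1)$, and $E(1+U)^{-\gamma}\lesssim(1+x)^{-\gamma}$ for each fixed $\gamma>0$. The probability of making this step from a given node is therefore

$$O\big((1+x)^{-(D-1)/2}+b^{1-D}\big).$$

This proves property 3. Multiplying by the total probability of the step proves (20). In a ring, later laps change only the constant, by Minkowski's inequality and $K\ge L$.

In property 4, the entry law is dominated by a constant times a mixture of uniform laws on the $b^{D-2}$ wall nodes of single layers. Energy is monotone and convex in the entry law, so it suffices to treat one such law. Now $D-2$ transverse coordinates are stationary, and the bracket in (20) becomes $b^{2-D}[(1+x)^{-1/2}+1/b]$. The sum over $x$ is $O(\sqrt L\,b^{2-D}+Lb^{1-D})$. Since $b\le\sqrt L$, the claim follows. ■

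### C. The Optimal Network MSD

Define

$$h=\begin{cases}S^{1/8},&D=2,\\ (\log S)^{3/4},&D=3,\\ 1,&D\ge4.\end{cases}$$

**Theorem 4:** For each $D\ge2$ there are constants $c,C>0$ with the following property. Fix a homogeneous network on $\mathbb Z_K^D$ with $S\ge2$ and $K\ge CS$. Then, for all sufficiently small $\sigma_q$,

$$\boxed{c\,M\sigma_q\sigma_n\,h\ \le\ \inf_{\text{designs}}\mathrm{MSD}\ \le\ C\,M\sigma_q\sigma_n\,h} \tag{21}$$

*Proof:* The lower bound follows from Theorem 3 and property 1 of Lemma 3. By Lemma 2, it remains to construct a rate design for which the average of $\Psi_k$ is $O(h)$.

*1) Parameters.* Let $J=\lceil(D/2)\log_2S\rceil$ and $L_j=2^{j/D}$ for $0\le j\le J$. Thus $\sqrt S\le L_J\le2\sqrt S$. Set $b_j=\max\{1,\lfloor x_j\rfloor\}$, where

$$x_j=L_j^{1/2}\quad(D=2),\qquad x_j=L_j^{1/2}J^{-1/4}\quad(D=3),\qquad x_j=L_j^{2/5}\quad(D\ge4).$$

Then $b_j\le\sqrt{L_j}$, $b_{j-1}\le b_j\le3b_{j-1}$, and

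$$\sum_jL_jb_j^{1-D}\lesssim h^2. \tag{22}$$

A tube of *stage* $j$ has scale $L_j$, width $b_j$, and speed $\alpha_j=L_j/\tau_j$, where

$$\tau_j^2=b_j^{D-1}L_j^{2-D}\left(1+h^2L_j^{-3/4}\right).$$

Up to a constant, $\tau_j^2$ is at most $L_j^{1/2}+h^2L_j^{-1/4}$ for $D=2$, at most $J^{-1/2}+h^2L_j^{-3/4}$ for $D=3$, and at most $L_j^{-4/5}$ for $D\ge4$. In every case,

$$\sum_j\tau_j\lesssim h. \tag{23}$$

*2) Layout.* We build boxes $X_j$, each containing a stage-$j$ tube that runs its full length along axis $j\bmod D$. The box $X_0$ is a single node, regarded as a tube.

To form $X_j$, place a slab of thickness $b_j$ against the exit face of $X_{j-1}$, and a mirror image of $X_{j-1}$ on the other side of the slab. Inside the slab, place a stage-$j$ tube that fills its thickness, runs its full length along axis $j\bmod D$, and receives the exits of both copies. Direct this tube toward the end farther from those exits.

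The tube fits because every side of $X_{j-1}$ is at least $2^{\lfloor(j-1)/D\rfloor}\ge b_j$. Since $\sum_jb_j/L_j\lesssim1$, all sides of $X_j$ are comparable to $L_j$. A walk arriving from stage $j-1$ therefore needs at least $cL_j$ forward steps to leave.

Pack as many translates of $X_J$ as fit into a rectangular array in the torus. Their stage-$J$ tubes line up end to end. Extend these through the uncovered margin, and treat the resulting cycles as rings with the stage-$J$ parameters.

Give the remaining margin nodes only a ground rate $S^{-1/2}$. They have $\Psi_k=\sqrt S$ and form a fraction $O(L_J/K)=O(S^{-1/2})$ of the network, so they contribute $O(1)$ to the average.

Stage-$j$ tubes or rings occupy a fraction $O((b_j/L_j)^{D-1})$ of the nodes. Stage-$j$ slabs occupy a fraction $O(b_j/L_j)$.

*3) Nodes in tubes and rings.* A walk starting at stage $j$ passes once through each of the stages $j,\dots,J$. By Lemma 4 and (23), $E\zeta\lesssim h$.

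Its total energy is $O(h^2)$. For the first two stages, this follows by summing (20) and using (22), since the first term of (20) sums to $O(\sqrt{L_J})$, $O(J)$, or $O(1)$ for $D=2$, $D=3$, or $D\ge4$, respectively. For the later stages, it follows from properties 3 and 4 of Lemma 4 and (22).

By (19), (20), and (22), the noise from the starting tube or ring is at most

$$C\alpha_j\sum_{x\ge0}\frac{\varepsilon_x}{\min(1+x,L_j)^{3/4}}\lesssim\alpha_j\left(1+L_j^{1/4}b_j^{1-D}\right)\lesssim\alpha_j\left(1+h^2L_j^{-3/4}\right).$$

If $j<J$ and $y$ forward steps remain in the starting tube, (19) bounds the noise from all later stages by $C\alpha_jy^{-3/4}h^2$. Its average over the tube is $O(\alpha_jh^2L_j^{-3/4})$. The noise of the stage-$j$ nodes thus contributes at most

$$C(b_j/L_j)^{D-1}\,\alpha_j\left(1+h^2L_j^{-3/4}\right)=C\tau_j$$

to the network average. By (23), these contributions sum to $O(h)$.

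*4) Remaining slab nodes.* Give each node of a stage-$j$ slab outside its tube one active link, pointing across the slab toward the first copy of $X_{j-1}$. Its rate is $\gamma_j=\min\{1,L_j^{1/4}/h\}$.

A walk from such a node crosses slabs of decreasing stage and reaches a tube within $\sum_{i\le j}b_i\lesssim\sqrt{L_j}$ steps. From there, step 3 bounds its remaining duration and energy. Using (8) with the starting node as $W$, we obtain

$$\Psi_k\lesssim\sum_{i\le j}\frac{b_i}{\gamma_i}+h+\gamma_j\left(\sqrt{L_j}+h^2\right)\lesssim\sqrt{L_j}+hL_j^{1/4}.$$

Multiplying by $b_j/L_j$ and summing gives at most

$$C\sum_jb_jL_j^{-1/2}+Ch\sum_jL_j^{-1/4}.$$

The first sum is $O(J)$, $O(J^{3/4})$, or $O(1)$ for $D=2$, $D=3$, or $D\ge4$, respectively. The total is $O(h)$. ■

In this design, only the rings and the margin have nonzero step-sizes. All other nodes discard their measurements, although these are as accurate as the ones that are used.

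## VI. Comparison of Designs

The table gives the order of the least MSD divided by $M\sigma_q\sigma_n$, for homogeneous tori with $K\ge CS$ and slow drift.

| | $D=1$ | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
| No cooperation | $S^{1/2}$ | $S^{1/2}$ | $S^{1/2}$ | $S^{1/2}$ |
| Common step-size (lower bound) | $S^{1/4}$ | $S^{1/4}$ | $S^{1/4}$ | $S^{1/4}$ |
| Best design for the network | $S^{1/4}$ to $S^{1/4}\log S$ | $S^{1/8}$ | $(\log S)^{3/4}$ | $1$ |
| Best design for one node | $S^{1/4}$ | $(\log S)^{1/2}$ | $1$ | $1$ |

The first and last rows follow from Theorem 1. With independent noise, $R_k/\sigma_n^2$ is the average of $[S^{-1}+2\sum_{i=1}^D(1-\cos\omega_i)]^{-1}$ over the Fourier frequencies of the torus. Shared noise changes $R_k$ by a factor of at most $2D$.

For $D=1$, the network lower bound is Theorem 3. For the upper bound, make the whole cycle a ring with $L=\sqrt S$, and replace the exponent $3/4$ in (18) by $1$. The lag is then $O(L\log(2L)/\alpha)$. By (8), the noise is at most

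$$C\alpha\sum_{x\ge0}\frac{e^{-x/(2L)}}{\min(1+x,L)}\lesssim\alpha\log(2L).$$

Taking $\alpha=\sqrt L$ gives the stated bound.

The last two rows differ in the physically relevant dimensions. In a three-dimensional torus, any one node can be given an error that stays bounded as the sensors deteriorate, but the network average cannot.

## VII. Concluding Remarks

In this paper, we determined the best slow-drift performance of ATC diffusion over noisy links, exactly to first order for one node of any graph, and up to constants for large homogeneous tori of dimension at least two. On these tori, when $S$ is large, no choice of weights comes close to the optimum with a common step-size. Link noise alone makes it optimal for identical agents to divide into a few scouts and many followers.

The results concern constant non-negative weights and white regressors, and do not limit schemes that encode their messages. How slow the drift must be for the upper bounds may depend on the network. The logarithmic gap for $D=1$ remains open, as does the question of whether nodes can learn the relay hierarchy by local rules.
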